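# Agreement between composite and full likelihood information criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two nested models, sharp bounds are obtained for the limiting probability that AIC and its composite likelihood version select different models from the same data. When the smaller model is true, this probability decreases as the efficiency matrix of the composite likelihood estimator increases, with the penalty eigenvalues held fixed. Its exact range is found for given bounds on the efficiency, and it never exceeds 0.2652. For a fully efficient composite likelihood, the largest probability of overturning AIC is found for every nonzero AIC difference; with three extra parameters, a difference of 10 can be overturned 35% of the time. Under every local alternative the two decisions are nonnegatively correlated. The proofs use a matrix refinement of Gaussian correlation monotonicity and a spherical extension of the Székely–Bakirov theorem. The bounds are already sharp for pairwise likelihood in the Gaussian random-intercept model.

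## 1. Introduction

A composite likelihood replaces a joint density that is hard to compute by a product of low-dimensional densities; Varin *et al.* [16] give a review. Models fitted in this way are usually compared with the analogue of AIC due to Varin and Vidoni [17], abbreviated CLAIC, or the analogue of BIC due to Gao and Song [4].

Ng and Joe [8] compared these criteria with their full likelihood versions. Their theory gives the selection probability of each criterion separately, and shows that CLAIC overfits at least as often as AIC. They studied agreement on the same data by simulation. The separate probabilities do not determine it. With one extra parameter, both criteria overfit with probability 0.157, while the probability that they disagree can be anywhere between 0 and 0.265.

Composite likelihoods are commonly justified by the efficiency of their estimators. We therefore ask how much agreement with AIC a given efficiency guarantees, and how large an AIC difference an efficient composite likelihood can overturn. Both questions are answered with best possible bounds, for any number of extra parameters.

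The closest earlier inequalities concern a single weighted sum of chi-square variables. Majorization results for its tail are in Bock *et al.* [3], Bakirov [2], and Roosta-Khorasani and Székely [12], and its largest upper tail was found by Székely and Bakirov [15]. We extend Bakirov's theorem to the joint law of a weighted and an unweighted sum. We also extend the theorem of [15] to quadratic forms on the sphere, a case that Hallman [6] mentions as more complicated and does not treat. For two Gaussian vectors, Royen [13] proved monotonicity of joint probabilities when the whole cross-covariance is multiplied by a scalar. When one of the sets is a ball, we obtain monotonicity in the matrix order.

Section 2 sets up the notation, and Section 3 states the results. Section 4 has examples, some of them based on the simulation designs in [8]. Section 5 discusses the scope of the theory. Proofs are in Appendix A, and the extremal pairwise likelihoods are constructed in Appendix B.

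## 2. Information criteria and efficiency

### 2.1. Model

Let $(Y_i,x_i)$, $i=1,\dots,n$, be independent and identically distributed, with a $d$-dimensional response $Y_i$ and covariates $x_i$. Model 2 has conditional density $f(y;x,\gamma)$, where $\gamma=(\theta,\zeta)$ and $\zeta\in\mathbb R^m$. Model 1 is the submodel $\zeta=0$. The true parameter is
$$\gamma_n=\gamma^*+n^{-1/2}(a,\delta),\qquad \gamma^*=(\theta^*,0),$$
so model 1 is true when $\delta=0$.

### 2.2. Information criteria

Write $L$ for the log-likelihood. For margins $S_q$ with weights $w_q>0$, the composite log-likelihood is
$$L_{\rm CL}(\gamma)=\sum_i\sum_qw_q\log f_{S_q}(Y_{i,S_q};x_i,\gamma).$$
Let $F$ be the Fisher information, $H$ the expected negative Hessian of the composite log-likelihood, and $J$ the covariance of the composite score. All are per observation and evaluated at $\gamma^*$. For a model with $p$ parameters,
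$$\mathrm{AIC}=-2\max L+cp,\qquad \mathrm{CLAIC}=-2\max L_{\rm CL}+c\operatorname{tr}(\hat J\hat H^{-1}).$$
The usual criteria have $c=2$. We allow any fixed $c\ge2$ and keep the same names.

### 2.3. Efficiency matrix and penalty eigenvalues

Define
$$V=(H^{-1}JH^{-1})_{\zeta\zeta},\qquad A=\{(H^{-1})_{\zeta\zeta}\}^{-1}.$$
After a linear change of $\zeta$, we may assume that
$$(F^{-1})_{\zeta\zeta}=I,\qquad V^{1/2}AV^{1/2}=\operatorname{tr}(AV)\operatorname{diag}(\lambda_1,\dots,\lambda_m).$$
The $\lambda_i$ are the eigenvalues in Theorem 3.1 of [8], scaled to have sum one. We call $G=V^{-1}$ the *efficiency matrix*. Its extreme eigenvalues are the smallest and largest asymptotic relative efficiencies of the composite likelihood estimator over linear functions of $\zeta$. Inequalities between symmetric matrices refer to the positive semidefinite order.

## 3. Main theorems

Proposition 3.1 gives the joint limit of the two decisions. Theorem 3.1 treats the probability of disagreement under model 1, Theorem 3.2 conditions on the AIC difference, and Theorem 3.3 covers local alternatives.

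**Proposition 3.1 (Joint limit of the decisions).** *Assume A1–A3 of Appendix A.1. Then $0<G\le I$. Let $X\sim N(\delta,I)$ and $\eta\sim N(0,I)$ be independent, and put*
$$\xi=G^{1/2}X+(I-G)^{1/2}\eta. \tag{3.1}$$
*The indicators that AIC and CLAIC select model 2 converge jointly in law to the indicators of*
$$|X|^2>cm\qquad\text{and}\qquad \sum_i\lambda_i\xi_i^2>c. \tag{3.2}$$

Let $P_{jk}$ be the limiting probability that AIC selects model $j$ and CLAIC selects model $k$. The probability of disagreement is $D=P_{12}+P_{21}$. Through (3.1) and (3.2), these quantities are defined for all $0\le G\le I$ and all $\lambda$ in the closed simplex.

Let $\xi,\eta$ be independent $N(0,I_m)$ vectors. For $0\le e\le1$, put $X_e=\sqrt e\,\xi+\sqrt{1-e}\,\eta$ and
$$
\begin{aligned}
D_m^-(e)&=P\{\text{exactly one of } |X_e|^2>cm \text{ and } |\xi|^2>cm \text{ holds}\},\\
D_m^+(e)&=P\{\text{exactly one of } |X_e|^2>cm \text{ and } \xi_1^2>c \text{ holds}\}.
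\end{aligned}
$$
Also write $q_m=P(\chi_m^2>cm)$.

**Theorem 3.1 (Range of the probability of disagreement).** *Suppose that $\delta=0$.*

1. *For fixed $\lambda$, both $P_{12}$ and $P_{21}$ are nonincreasing in $G$.*
2. *For $G=eI$, the probability $P_{12}$ is Schur-convex in $\lambda$.*
3. *If $eI\le G\le e'I$ with $0\le e\le e'\le1$, then for every $\lambda$,*
$$D_m^-(e')\le D\le D_m^+(e). \tag{3.3}$$
*In particular, $D\le q_1+q_m-2q_1q_m\le2q_1(1-q_1)$. The last number is $0.2651\ldots$ for $c=2$.*
4. *For every $m$ and $e\in(0,1]$, there are pairwise likelihoods in the Gaussian random-intercept model with $G=eI$ and $D=D_m^-(e)$. There are others with $G=eI$ and $D$ arbitrarily close to $D_m^+(e)$.*

Part (1) does not require the matrices being compared to commute with each other or with $\operatorname{diag}(\lambda)$. Part (2) makes precise, for the joint decision, the suggestion in [8] that nearly equal eigenvalues indicate closeness to the full likelihood. Its case $e=0$ is Bakirov's theorem.

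The condition $c\ge2$ is needed in (3.3). Take $m=2$ and $\lambda=(1+\tau,1-\tau)/2$. With $\vartheta$ uniform on $(0,2\pi)$,
$$P\Big(\sum\lambda_i\xi_i^2>c\Big)=E\exp\Big(\frac{-c}{1+\tau\cos\vartheta}\Big)=q_2\Big\{1+\frac{c(c-2)}4\tau^2+O(\tau^4)\Big\}.$$
At $G=0$, we have $D=q_2+(1-2q_2)P(\sum\lambda_i\xi_i^2>c)$. So for $1\le c<2$, the lower bound fails when $\tau$ and the efficiency are small.

Even when $G=I$, the criteria can disagree. One might hope that this happens only when AIC is nearly undecided. The next result gives the exact worst case at each value of the limiting difference $\mathrm{AIC}_1-\mathrm{AIC}_2=|X|^2-cm$. Let $B_k$ have the $\mathrm{Beta}(k/2,(m-k)/2)$ distribution.

**Theorem 3.2 (Overturning a given AIC difference).** *Let $m\ge2$ and $G=I$. Suppose that $\delta=0$, or more generally that $\delta$ is drawn from any spherically symmetric distribution.*

1. *If $t>cm$, so that AIC selects model 2, then*
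$$P(\text{CLAIC selects model 1}\mid |X|^2=t)\le P(B_1\le c/t).$$
2. *If $0<t<cm$, so that AIC selects model 1, then*
$$P(\text{CLAIC selects model 2}\mid |X|^2=t)\le\max_{1\le k<m}P(B_k>ck/t).$$

*For each $t$, the bound is the supremum over fully efficient pairwise likelihoods in the Gaussian random-intercept model.*

These bounds do not depend on the length of $\delta$. The first decays only like $t^{-1/2}$, so a large AIC difference gives weak protection.

**Theorem 3.3 (Local alternatives).**

1. *For every $\delta$, $\lambda$ and $G$, we have $P_{11}P_{22}\ge P_{12}P_{21}$.*
2. *If $\delta$ is drawn from a spherically symmetric distribution, then for fixed $\lambda$ the averaged probability $P_{21}$ is nonincreasing in $G$.*

Thus the criteria always agree at least as often as independent decisions with the same margins would. For $\delta=0$, part (1) is a known case of the Gaussian correlation inequality; see Schechtman *et al.* [14] and Royen [13]. Here the mean is arbitrary.

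## 4. Examples

Throughout this section, $c=2$. The computed values come from explicit formulas, and no new simulations are reported.

**Example 1 (One extra parameter).** For $m=1$, the functions $D_1^-$ and $D_1^+$ coincide. Integrating the derivative of a bivariate normal probability with respect to its correlation gives
$$D=\frac2\pi\int_0^{\arccos\sqrt e}\Big\{\exp\Big(\frac{-2}{1+\cos v}\Big)-\exp\Big(\frac{-2}{1-\cos v}\Big)\Big\}\,dv.$$
Hence $D\approx0.234\sqrt{1-e}$ near $e=1$. An efficiency of 99% still gives 2.3% disagreement.

Consider the cluster model in Example 1 of [8], with $d=4$ and exchangeable correlation $1/2$. Add one covariate whose entries are independent standard normal. For its coefficient, the pairwise likelihood has $H=16$ and $J=128/3$, while $F=32/5$. Then $e=15/16$ and $D=0.059$.

**Example 2 (Full efficiency).** Table 1 gives the bounds at the two ends of the efficiency range. The first row uses
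$$D_m^+(1)=q_1-q_m+2P(\xi_1^2\le2,\ |\xi|^2>2m).$$
As $m$ grows, full efficiency removes little of the worst-case disagreement.

*Table 1. Bounds in (3.3). For every $m$, $D_m^-(1)=0$.*

| $m$ | 1 | 2 | 3 | 5 | 7 |
|---|---|---|---|---|---|
| $D_m^+(1)$ | 0 | 0.133 | 0.158 | 0.168 | 0.168 |
| $D_m^+(0)$ | 0.265 | 0.250 | 0.234 | 0.209 | 0.192 |
| $D_m^-(0)$ | 0.265 | 0.234 | 0.198 | 0.139 | 0.097 |

The comparison of exchangeable and unstructured covariance matrices in Example 2 of [8] has $G=I$, because the sample covariance of the residuals maximizes every marginal likelihood. In the limit, the null disagreement observed there (about 6% for pairs and 2% for triples) is therefore due entirely to unequal $\lambda_i$.

**Example 3 (Three extra parameters).** For $m=3$, the variable $\sqrt{B_1}$ is uniform on $(0,1)$. The bound in Theorem 3.2(1) is then $\sqrt{2/t}$. An AIC difference of 10 in favor of model 2 corresponds to $t=16$, where the bound is $0.354$.

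For $2<t<6$, the bound in part (2) is
$$\max\big\{1-\sqrt{2/t},\ \sqrt{(1-4/t)_+}\big\}.$$
The worst $\lambda$ changes from $(1,0,0)$ to $(\frac12,\frac12,0)$ at $t=9/2$.

## 5. Discussion

Disagreement between CLAIC and AIC has two sources. Inefficiency adds independent noise to the estimator, and unequal penalty eigenvalues replace the ball in which AIC selects model 1 by an ellipsoid. Theorem 3.1 gives the extremes of their combined effect. When CLAIC is used as a substitute for AIC, an efficiency calculation should be accompanied by the eigenvalues $\lambda_i$, which require only $H$ and $J$.

The theory is for two correctly specified nested models and a fixed penalty factor. It does not cover the joint decision among many models or the moderate deviations that arise when $c=\log n$. It would also be useful to have the conditional bounds of Theorem 3.2 for $G\ne I$.

## Appendix A: Proofs

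### A.1. Assumptions and quoted results

The assumptions are stated under $\gamma^*$.

**A1.** Model 2 is differentiable in quadratic mean at the interior point $\gamma^*$, with score $U$ and nonsingular $F=E(UU^T)$. With the marginal scores $U_q=E(U\mid Y_{S_q},x)$, put $U_{\rm CL}=\sum w_qU_q$ and $J=\operatorname{Cov}(U_{\rm CL})$. The matrix $H=\sum w_qE(U_qU_q^T)$ is nonsingular.

**A2.** All four maximizers are within $O_p(n^{-1/2})$ of $\gamma^*$. Uniformly for bounded $v$,
$$L(\gamma^*+n^{-1/2}v)-L(\gamma^*)=n^{-1/2}\sum_iv^TU^{(i)}-\tfrac12v^TFv+o_p(1),$$
and the same expansion holds with $(L_{\rm CL},U_{\rm CL},H)$ in place of $(L,U,F)$.

**A3.** In both models, $\hat H$ and $\hat J$ are consistent.

We use the following published results.

* **(F1)** Convolutions and linear images preserve log-concavity (Prékopa [11]). An even log-concave function is nonincreasing along rays from the origin; compare Anderson [1].
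* **(F2)** For standard normal $\xi$ and $c\ge2$, the probability $P(\sum\lambda_i\xi_i^2>c)$ is Schur-convex on the simplex (Bakirov [2]; also [12], Theorem 1). The endpoint $c=2$ follows by continuity.
* **(F3)** An integrable convex function of a Gaussian vector exceeds its mean with probability at most $1/2$ (Kwapień [7]).
* **(F4)** Self-decomposable laws are unimodal (Yamazato [18]). This includes all real linear combinations of independent gamma variables.
* **(F5)** If a function on $(0,\infty)$ is not almost everywhere zero and has $k$ sign changes, its Laplace transform has at most $k$ zeros, counted with multiplicity, in the open interval of convergence (Laguerre's rule; Pólya and Szegő [10], Part V, Chapter 1).

### A.2. Proof of Proposition 3.1

The argument is the standard one behind the convolution theorem of Hájek [5]. Conditioning gives $E(U_{\rm CL}U^T)=H$. Put $v=(a,\delta)$. By Le Cam's third lemma, the normalized score sums converge under $\gamma_n$ to a Gaussian pair $(R,R_{\rm CL})$. Its means are $Fv$ and $Hv$, its covariances are $F$ and $J$, and its cross-covariance is $H$. By contiguity, A2 and A3 also hold under $\gamma_n$.

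Let $X$ and $Z$ be the $\zeta$-blocks of $F^{-1}R$ and $H^{-1}R_{\rm CL}$. Both have mean $\delta$, and
$$\operatorname{Cov}(X)=\operatorname{Cov}(X,Z)=I,\qquad\operatorname{Cov}(Z)=V.$$
Thus $Z-X\sim N(0,V-I)$ is independent of $X$. It follows that $V\ge I$ and that $\xi=V^{-1/2}Z$ has the representation (3.1).

Block inversion gives
$$H^{-1}-\operatorname{diag}(H_{\theta\theta}^{-1},0)=H^{-1}\operatorname{diag}(0,A)H^{-1}.$$
By A2, twice the log composite likelihood ratio therefore converges to $Z^TAZ=\operatorname{tr}(AV)\sum\lambda_i\xi_i^2$. By the same identity and A3, the difference of penalties converges to $c\operatorname{tr}(AV)$. The corresponding limits for the full likelihood are $|X|^2$ and $cm$. The convergence is joint, and the boundaries in (3.2) have probability zero. ∎

### A.3. Proof of Theorem 3.1

*Proof of (1).* When $\delta=0$, both $X$ and $\xi$ are standard normal, so the margins of the table $(P_{jk})$ do not depend on $G$. By Lemma A.1, $P_{11}$ is nondecreasing in $G$.

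*Proof of (2).* For $G=eI$, the pair $(X,\xi)$ has the law of $(X_e,\xi)$. Put $T=|\xi|^2$ and $Q=\sum\lambda_i\xi_i^2$. By rotation invariance and (F1),
$$P(|X_e|^2>cm\mid\xi)=g(T)$$
for a nondecreasing function $g$. Hence $P_{12}=E[\{1-g(T)\}1_{Q>c}]$, and Lemma A.2 applies.

*Proof of (3).* By (1), it is enough to treat $G=eI$. We may assume $m\ge2$. With $\psi=1-2g$,
$$D=q_m+E\{\psi_+(T)1_{Q>c}\}-E\{\psi_-(T)1_{Q>c}\}. \tag{A.1}$$
We show that each of the last two terms, with its sign, is smallest at $\lambda^-=(1/m,\dots,1/m)$ and largest at $\lambda^+=(1,0,\dots,0)$.

For the first term this follows from Lemma A.2, since $\psi_+$ is nonnegative and nonincreasing.

For the second term, note that when $T<cm$,
$$E(|X_e|^2\mid\xi)=eT+(1-e)m<cm.$$
By (F3), $g(T)\le1/2$ there, so $\psi_-$ vanishes on $(0,cm)$. When $T>cm$, Lemma A.3(1) with $s=c/T$ gives
$$P(\xi_1^2>c\mid T)\le P(Q>c\mid T)\le1.$$
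The outer quantities are the values at $\lambda^+$ and $\lambda^-$, respectively. This proves (3.3).

Finally, $D_m^+(0)=q_1+q_m-2q_1q_m$ by independence, and $q_m\le q_1<1/2$ by (F2).

*Proof of (4).* See Appendix B. ∎

### A.4. Proof of Theorem 3.2

Here $\xi=X$ is spherically symmetric, so $u=X/|X|$ is uniform on the sphere and independent of $|X|$. Given $|X|^2=t$, CLAIC selects model 2 exactly when $\sum\lambda_iu_i^2>c/t$. The bounds are Lemma A.3 with $s=c/t$. Each is attained by a vector $\lambda$ whose nonzero entries are equal, and Appendix B approximates all such vectors with $G=I$. ∎

### A.5. Proof of Theorem 3.3

*Proof of (1).* We use Gaussian interpolation, in the manner of Pitt [9]. Let $f$ be the indicator of $\{|x|^2\le cm\}$, and let $g(x)=P(\sum\lambda_i\xi_i^2\le c\mid X=x)$. For $0\le t<1$, let $f_t$ and $g_t$ be their convolutions with $N(0,(1-t)I)$. By (F1), both are even and log-concave.

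Let $Z_t$ be Brownian motion started at $\delta$. The Itô isometry for the bounded martingales $f_t(Z_t)$ and $g_t(Z_t)$ gives
$$P_{11}P_{22}-P_{12}P_{21}=\operatorname{Cov}\{f(X),g(X)\}=\int_0^1E\{\nabla f_t(Z_t)^T\nabla g_t(Z_t)\}\,dt.$$
Since $f_t$ is radial, $\nabla f_t(x)$ is a nonpositive multiple of $x$. Also $x^T\nabla g_t(x)\le0$. The integrand is therefore nonnegative, whatever the starting point.

*Proof of (2).* Relative to the case $\delta=0$, the law of $(X,\xi)$ has density $\ell(|X|^2)$. This is an average of functions $\exp(-|\delta|^2/2)\cosh(\delta_1|X|)$, so $\ell$ is nondecreasing. Hence $P_{22}$ is a positive mixture over $r$ of the null probabilities $P(|X|^2>r,\ \sum\lambda_i\xi_i^2>c)$. Each of these is nondecreasing in $G$, by Lemma A.1 and inclusion–exclusion. The sum $P_{21}+P_{22}$ does not depend on $G$. ∎

### A.6. Technical lemmas

**Lemma A.1.** *Let $X,\eta$ be independent $N(0,I_m)$ vectors, $\mathcal B$ a centered ball, and $K$ a closed symmetric convex set. Then*
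$$P\{X\in\mathcal B,\ G^{1/2}X+(I-G)^{1/2}\eta\in K\}$$
*is nondecreasing in $G$ on $0\le G\le I$.*

*Proof.* The probability is continuous in $G$, so it suffices to compare $G_0\le G_1<I$. Let $\phi$ be the standard normal density on $\mathbb R^m$. With $\xi$ as in (3.1), the measure $\nu_G=P(X\in\mathcal B,\ \xi\in\cdot\,)$ has Fourier transform
$$\hat\nu_G(\omega)=\exp(-|\omega|^2/2)\Lambda(\omega^TG\omega),\qquad \Lambda(v^2)=\exp(v^2/2)\int_{\mathcal B}\exp(ivx_1)\phi(x)\,dx.$$
Differentiation in $v$ gives
$$2v\Lambda'(v^2)=-i\exp(v^2/2)\int_{\mathcal B}\partial_1\{\exp(ivx_1)\phi(x)\}\,dx.$$
On $\partial\mathcal B$, the density $\phi$ has a constant value $\phi_0$. By the divergence theorem, we may replace $\phi$ by $\phi_0$ in the last integral. Thus
$$\Lambda'(v^2)=\tfrac12\phi_0\exp(v^2/2)\int_{\mathcal B}\exp(ivx_1)\,dx. \tag{A.2}$$

Put $\Delta=G_1-G_0$ and $G_\tau=G_0+\tau\Delta$. Let $k_\tau$ be the density of $G_\tau^{1/2}X'+(I-G_\tau)^{1/2}\eta$, where $X'$ is uniform on $\mathcal B$ and independent of $\eta$. These densities are even and log-concave by (F1), and they are Schwartz functions uniformly in $\tau$. With $C=\phi_0\operatorname{vol}(\mathcal B)/2$, equation (A.2) gives
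$$\hat\nu_{G_1}(\omega)-\hat\nu_{G_0}(\omega)=C\int_0^1(\omega^T\Delta\omega)\hat k_\tau(\omega)\,d\tau.$$
Invert the transform and integrate over $K$ to obtain
$$\nu_{G_1}(K)-\nu_{G_0}(K)=-C\int_0^1\operatorname{tr}\{\Delta\,\nabla^2(1_K*k_\tau)(0)\}\,d\tau.$$
By (F1), $1_K*k_\tau$ is maximal at zero, so its Hessian there is negative semidefinite. Since $\Delta\ge0$, the right side is nonnegative. ∎

The next two lemmas share some notation. Let $m\ge2$, let $\xi\sim N(0,I_m)$, and put $u=\xi/|\xi|$ and $S=\sum\lambda_iu_i^2$. For nonzero $b\in\mathbb R^m$, let $p$ be the density of $Q_b=\frac12\sum b_i\xi_i^2$, and let $W(b)=P(Q_b>0)$. Then $W$ is continuous, and
$$P(S>s)=W(\lambda-s\mathbf1).$$

With $z=i\omega$, the characteristic function of $Q_b$ is $\Phi(z)=\prod(1-b_jz)^{-1/2}$. Write $\langle r\rangle=(2\pi)^{-1}\int r(z)\Phi(z)\,d\omega$. For $\beta\ne0$ and a standard exponential variable $\mathcal E$, define
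$$h(\beta)=\Big\langle\frac1{1-\beta z}\Big\rangle=E\,p(-\beta\mathcal E).$$
This function depends on $b$. It satisfies $0\le h(\beta)\le1/|\beta|$, and it is positive if $b$ has entries of both signs. Its divided difference, read as $h'(\beta)$ when $\beta'=\beta$, is
$$h[\beta,\beta']=\Big\langle\frac z{(1-\beta z)(1-\beta'z)}\Big\rangle.$$

We differentiate the inversion formula $W=\frac12+\pi^{-1}\int_0^\infty\omega^{-1}\operatorname{Im}\Phi(i\omega)\,d\omega$. When no entry of $b$ is zero, dominated convergence gives
$$\partial_iW=\tfrac12h(b_i),\qquad \partial_i\partial_jW=\tfrac14(1+2\cdot1_{i=j})\,h[b_i,b_j]. \tag{A.3}$$
The first formula needs only $b_i\ne0$. If at least three entries are nonzero, then $\Phi$ is integrable. In that case $W$ is continuously differentiable near $b$, and the first formula holds for all $i$, with $h(0)=p(0)$.

**Lemma A.2.** *If $c\ge2$ and $\psi$ is bounded, nonnegative and nonincreasing, then*
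$$E\big[\psi(|\xi|^2)\,1\{\textstyle\sum\lambda_i\xi_i^2>c\}\big]$$
*is Schur-convex in $\lambda$ on the simplex.*

*Proof.* Let $r$ be the density of $c/|\xi|^2$, which is bounded. The expectation equals $E\int_0^S\psi(c/s)r(s)\,ds$, a symmetric Lipschitz function of $\lambda$.

Suppose that $\lambda_1>\lambda_2>0$. Then $S$ has no atoms, and the derivative in the direction $(1,-1,0,\dots,0)$ is
$$\int\psi(c/s)r(s)\,\Pi(ds),\qquad \Pi(ds)=E(u_1^2-u_2^2;\ S\in ds).$$
Taking $\psi=1$ and using (F2) gives $\int r\,d\Pi\ge0$. We will find $s_*\in[0,1]$ such that $\Pi\le0$ to the left of $s_*$ and $\Pi\ge0$ to the right. Since $\psi(c/s)$ is nondecreasing, the derivative is then at least $\psi(c/s_*)\int r\,d\Pi\ge0$, which proves the lemma.

Let $\Gamma_j$ be independent gamma variables with unit scale and shapes $\alpha_1=\alpha_2=3/2$ and $\alpha_j=1/2$ for $j>2$. Let $p_s$ be the density of $\sum b_j\Gamma_j$, where $b_j=\lambda_j-s$. Outside $\{\lambda_1,\dots,\lambda_m\}$, the measure $\Pi$ has density
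$$(\partial_1-\partial_2)W(\lambda-s\mathbf1)=\tfrac12(\lambda_1-\lambda_2)h[b_1,b_2]=-\tfrac12(\lambda_1-\lambda_2)p_s'(0). \tag{A.4}$$
To verify this, differentiate the identity $E\int_{-\infty}^S\varphi(s)\,ds=\int\varphi(s)W(\lambda-s\mathbf1)\,ds$ for test functions $\varphi$ supported away from the $\lambda_j$.

By (F4), $p_s$ is unimodal. Its mode $M(s)$ is unique. Indeed, $\sum b_j\Gamma_j$ is a gamma variable times an independent bounded variable. On each half-line, its density is therefore a power of $|x|$ times a Laplace transform. Such a density is analytic and cannot be a positive constant on an interval.

The function $M$ is continuous, because modes of weakly convergent unimodal laws stay bounded and their limit points are modes of the limit.

For $s\notin\{\lambda_j\}$, the total shape is at least 3, so $p_s'(x)$ can be differentiated in $s$ under its Fourier integral. The identity $z^2/(1-bz)=b^{-2}\{(1-bz)^{-1}-1-bz\}$ gives
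$$\partial_sp_s'(x)=\sum_j\frac{\alpha_j}{b_j^2}\big\{E\,p_s(x-b_j\mathcal E)-p_s(x)+b_jp_s'(x)\big\}.$$
At $x=M(s)$, we have $p_s'(x)=0$ and every term is negative. Hence $M(s')<M(s)$ for $s'$ slightly larger than $s$, and $M(s')>M(s)$ for $s'$ slightly smaller. By continuity across the $\lambda_j$, the function $M$ is decreasing everywhere.

The density (A.4) is nonpositive when $M(s)>0$ and nonnegative when $M(s)<0$. This gives $s_*$. ∎

**Lemma A.3 (Quadratic forms on the sphere).** *Let $\lambda$ be in the simplex, and put $B_k=u_1^2+\dots+u_k^2$.*

1. *If $0<s<1/m$, then $P(S\le s)\le P(B_1\le s)$.*
2. *If $s>1/m$, then $P(S>s)\le\max_{1\le k<m}P(B_k>ks)$.*

Letting $m\to\infty$ with $s=x/m$, $x>1$, recovers the bound $P(\sum\lambda_i\xi_i^2>x)\le\sup_kP(\chi_k^2>kx)$ of Székely and Bakirov [15]. The reduction to two distinct weights in Step 4 adapts their approach.

*Proof.* We may assume $s<1$. By right continuity in $s$, we may also assume $(m-2)s\ne1$. Put $b=\lambda-s\mathbf1$ and $\mu=(ms-1)/2$.

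Take $\lambda$ to minimize $W(b)$ in case (1), and to maximize it in case (2). The minimum is less than 1, the maximum is positive, and $\sum b_i=-2\mu$. Hence $b$ has entries of both signs.

Since $W$ is homogeneous of degree zero, wherever it is continuously differentiable we have
$$\sum_jb_jh(b_j)=0. \tag{A.5}$$

*Step 1: no entry of $b$ is zero.* Suppose that $b_i=0$, so that $\lambda_i=s>0$.

If exactly two entries are nonzero, then $p(x)\to\infty$ as $x\to0$. By Fatou's lemma, the partial derivative of $W$ in $b_i$ is $+\infty$ from both sides. For an index $j$ with $b_j>0$, the derivative $\partial_jW$ is locally bounded. Transfers between $\lambda_i$ and $\lambda_j$ can then both increase and decrease $W$, a contradiction.

If at least three entries are nonzero, extremality gives $h(b_j)=h(0)=p(0)>0$ whenever $\lambda_j>0$. Integrating $(z\Phi)'$ along the imaginary axis gives $\sum_jh(b_j)=(m-2)p(0)$. Together with (A.5), this yields
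$$p(0)=\sum_j\lambda_jh(b_j)=s(m-2)p(0),$$
which was excluded.

*Step 2: curvature at stationary points.* Call a point of the simplex *stationary* if $b$ has both signs, has no zero entry, and $h(b_i)$ has a common value $\nu>0$ over all $i$ with $\lambda_i>0$. The extremal point is stationary.

At a stationary point with $l$ zero weights, (A.5) becomes
$$ls\{\nu-h(-s)\}=2\mu\nu.$$
Let $\lambda_i>0$ have multiplicity $n_i$. We have $h[b_i,b_j]=0$ when $\lambda_j$ is a different positive weight. By (A.3), Euler's identity $\sum_jb_j\partial_j\partial_iW=-\partial_iW$ therefore reads
$$(n_i+2)b_ih'(b_i)-\frac{ls\{\nu-h(-s)\}}{\lambda_i}=-2\nu.$$
Consequently,
$$h'(b_i)=\frac{2\nu(\mu-\lambda_i)}{(n_i+2)\lambda_i(\lambda_i-s)}. \tag{A.6}$$

*Step 3: proof of (1).* Here $\mu<0$, so $h'(b_i)<0$ whenever $b_i>0$. Suppose that two entries $b_i,b_j$ are positive. The second derivative of $W$ under a transfer between them is $h'(b_i)$ if they are equal, and $\frac34\{h'(b_i)+h'(b_j)\}$ otherwise. Both are negative, which is impossible at a minimum. So only one entry, say $b_1$, is positive.

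The survival function of $\chi_1^2$ is convex. Averaging over permutations of coordinates $2,\dots,m$ gives
$$W(b)=P\Big(\xi_1^2>\sum_{j>1}\frac{s-\lambda_j}{\lambda_1-s}\xi_j^2\Big)\ge P\Big(\xi_1^2>\bar a\sum_{j>1}\xi_j^2\Big),$$
where the average coefficient satisfies
$$\bar a=\frac1{m-1}\Big(1-\frac{1-ms}{\lambda_1-s}\Big)\le\frac s{1-s}.$$
Therefore $W(b)\ge P(B_1>s)$.

*Step 4: reduction of (2) to one parameter.* Now $\mu>0$. By (F4), $p-\nu$ has at most two sign changes on the line. For $\beta>0$,
$$h(\pm\beta)-\nu=\beta^{-1}\int_0^\infty\{p(\mp x)-\nu\}\exp(-x/\beta)\,dx.$$
Applying (F5) on the two half-lines shows that $h-\nu$ has at most two zeros in $\mathbb R\setminus\{0\}$, counted with multiplicity. So the maximizer has at most two distinct positive weights. If it has only one, then $W=P(B_k>ks)$ for some $k<m$, as required.

Otherwise, both zeros are simple. Since $h-\nu<0$ near $\pm\infty$, we have $h'>0$ at the smaller zero. The smaller weight must then have multiplicity one, since a transfer between two copies of it would have positive second derivative. Thus, for some $k\ge1$, the maximizer belongs to the family
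$$\lambda(y)=(\underbrace{x,\dots,x}_k,y,0,\dots,0),\qquad x=\frac{1-y}k,\qquad 0\le y\le\bar y=\frac1{k+1}.$$
Its parameter $y_*$ satisfies $0<y_*<\bar y$ and $y_*\ne s$. Put $\Psi(y)=W(\lambda(y)-s\mathbf1)$ and $t=y/x\in[0,1]$.

The event $S>s$ can be written as
$$(1-t)(B_k-ks)+t\{B_{k+1}-(k+1)s\}>0.$$
If $(k+1)s\ge1$, this event implies $B_k>ks$, and the bound follows.

*Step 5: the case $(k+1)s<1$ is impossible.* In this case $x>s$ throughout the family, and $\Psi$ is twice differentiable except possibly at $y=s$. Its derivative is
$$\Psi'(y)=\tfrac12\{h(y-s)-h(x-s)\}.$$
Clearly $\Psi'(\bar y)=0$. At $y=0$, equation (A.5) gives $(1-ks)h(x-s)=(m-k)s\,h(-s)$. Since $ms>1$, it follows that $\Psi'(0)<0$.

Any zero of $\Psi'$ in $(0,\bar y]\setminus\{s\}$ is a stationary point. At such a point with $y<\bar y$, equations (A.3) and (A.6) give
$$\Psi''(y)=\frac\nu2\Big\{\frac{\mu-x}{kx(x-s)}+\frac{\mu-y}{y(y-s)}\Big\}=\frac{\nu R(y)}{2k(x-s)(y-s)}, \tag{A.7}$$
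where, using $kx+y=1$,
$$R(y)=\mu\Big\{\frac{k(1-ks)}t+(1-s)t-2ks\Big\}-1+(k+1)s.$$
At $y=\bar y$, the same equations give (A.7) multiplied by $2/(k+3)$. So at all these points, $\Psi''$ has the sign of $R(y)(y-s)$.

The function $R$ is strictly decreasing on $(0,\bar y]$, because $t$ increases with $y$ and
$$k(1-ks)-(1-s)=(k-1)\{1-(k+1)s\}\ge0.$$

Suppose that $y_*>s$. Then $R(y_*)\le0$, so every critical point in $(y_*,\bar y]$, including $\bar y$, has $\Psi''<0$. The minimum of $\Psi$ on $[y_*,\bar y]$ is therefore attained in the interior. At that point $\Psi'=0$ and $\Psi''\ge0$, a contradiction.

Suppose that $y_*<s$. Then $R(y_*)\ge0$, so every critical point in $(0,y_*)$ has $\Psi''<0$. Since $\Psi'(0)<0$ and $y_*$ is a maximizer, the minimum on $[0,y_*]$ is interior. This is again a contradiction. ∎

## Appendix B: Pairwise likelihood of the random-intercept model

Let
$$Y=\beta_0\mathbf1+\sum_{j=1}^m\zeta_jx^{(j)}+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2\Omega),\qquad \Omega=(1-\rho)I_d+\rho\mathbf1\mathbf1^T.$$
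Here $\theta=(\beta_0,\sigma^2,\rho)$, with true values $\sigma^2=1$ and $\rho\in(0,1)$. Summing the inverses of the bivariate covariance matrices shows that the pairwise score for $\zeta_j$ is $x^{(j)T}C\varepsilon$, where
$$C=\frac{(d-1+\rho)I_d-\rho\mathbf1\mathbf1^T}{1-\rho^2}.$$

The matrix $\Omega^{1/2}C\Omega^{1/2}$ has eigenvalue $(d-1)\{1+(d-1)\rho\}/(1+\rho)$ on $\mathbf1$, and $(d-1+\rho)/(1+\rho)$ on its orthogonal complement. Multiplying the composite log-likelihood by a positive constant does not affect CLAIC decisions. We may therefore replace this matrix by a multiple $M$ with eigenvalues $1$ and
$$\kappa=\frac{(d-1)\{1+(d-1)\rho\}}{d-1+\rho}.$$
Note that $\kappa\to\infty$ as $d\to\infty$.

Take $x^{(j)}=\epsilon_j\Omega^{1/2}v_j$, where the $v_j$ are fixed unit vectors and the $\epsilon_j$ are independent symmetric signs, independent of $\varepsilon$. The signs make the scores for $\zeta_j$ uncorrelated with those for all other parameters. Since $M^2=(1+\kappa)M-\kappa I_d$,
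$$F_{jj}=1,\qquad H_{jj}=v_j^TMv_j,\qquad J_{jj}=(1+\kappa)H_{jj}-\kappa.$$
By the choice of $v_j$, the entry $H_{jj}$ can be any number in $[1,\kappa]$. Moreover, $G=\operatorname{diag}(H_{jj}^2/J_{jj})$ and $\lambda_j\propto J_{jj}/H_{jj}$.

Fix $e\in(0,1]$ and take $d$ large enough that $e\kappa>4$. The condition $G_{jj}=e$ says that $H_{jj}$ is a root of
$$h^2-e(1+\kappa)h+e\kappa.$$
This polynomial is nonnegative at $1$ and $\kappa$, and negative at $2$. Its roots therefore satisfy $h_-\in[1,2)$ and $h_+\in(2,\kappa]$, with $h_+>e(1+\kappa)-2$.

Choose $H_{jj}=h_+$ for $j\le k$ and $H_{jj}=h_-$ for $j>k$. Then $G=eI$ and $\lambda_j\propto H_{jj}$, so
$$\lambda\to(1/k,\dots,1/k,0,\dots,0)\qquad\text{as }d\to\infty.$$
The choice $k=m$ attains $D_m^-(e)$, and $k=1$ approaches $D_m^+(e)$. The choices $e=1$ and $1\le k<m$ approach the bounds in Theorem 3.2. ∎
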